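\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=2.8cm]{geometry}

\def\eps{\varepsilon}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\M{\mathcal{M}}
\def\K{\mathcal{K}}
\def\C{\mathcal{C}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{remark}
\newtheorem{oss}[teo]{Remark}
\newtheorem{exa}[teo]{Example}

\title{Worst-case shape optimization with vanishing sources\\ and nonlinear costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize, among the domains of measure at most $m$ contained in a box, the worst value that an integral cost can take when the source $f$ of a Dirichlet problem is perturbed by at most $\delta$ in $L^p$. Bellido, Buttazzo and Velichkov obtained a quasi-open minimizer for small $\delta$, when the cost is linear with weight in $L^d$ and $f$ is bounded below by a positive constant. We prove that $f\ge0$ is enough in every connected box of measure larger than $m$. The cost may be nonlinear, its weight may be in $L^r$ for any $r>d/2$, and the minimizer is an open set of finite perimeter. Counterexamples show that the conditions on the sign of $f$, on the box and on the size of $\delta$ cannot be dropped, and that the exponent $d/2$ cannot be lowered. For linear costs with positive continuous data and no measure constraint, we find exactly the values of $\delta$ for which an optimal domain exists.
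\end{abstract}

\section{Introduction}

When the load acting on a structure is uncertain, a cautious designer assigns to each design the largest cost that the possible loads can produce, and then minimizes this quantity; see \cite{all14} for this point of view in structural optimization. Taking the supremum over the loads may destroy the monotonicity with respect to set inclusion on which the existence theorem of Buttazzo and Dal Maso \cite{bdm93} rests.

Here we study this difficulty for the Poisson equation. Let $D\subset\R^d$, $d\ge2$, be a bounded open set and let $f\in L^p(D)$. For $\O\subset D$ we write $R_\O f$ for the solution of
$$-\Delta u=f\quad\text{in }\O,\qquad u\in H^1_0(\O).$$
Given an integrand $j(x,s)$, nonincreasing in $s$, we set
$$F(\O,f)=\int_Dj(x,R_\O f)\,dx,\qquad\F_\delta(\O)=\sup\big\{F(\O,f+g)\ :\ \|g\|_{L^p(D)}\le\delta\big\},$$
and for $m>0$ we look for solutions of
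\be\label{pb}
\min\big\{\F_\delta(\O)\ :\ \O\subset D,\ \O\text{ quasi-open},\ |\O|\le m\big\}.
\ee
This problem was posed by Bellido, Buttazzo and Velichkov. They proved \cite[Theorem 4.2]{bbv17} that it has a solution for small $\delta$ if
$$j(x,s)=-h(x)s,\qquad0\le h\in L^d(D),\qquad f\ge\eps>0\ \text{ in }D.$$
The last condition keeps the source nonnegative even after the worst perturbation. It excludes every load that acts on only a part of $D$.

In Theorem \ref{main} we show that $f\ge0$ suffices if $D$ is connected and $m<|D|$, and more generally if every component of $D$ has measure larger than $m$. No regularity of $D$ or of the data is needed. Both in this situation and when $f\ge\eps$, we allow nonlinear integrands, such as $j=-h(x)\arctan s$, with $h\in L^r(D)$ for some $r>d/2$, and we obtain an \emph{open} optimal set. Thus Theorem \ref{main} contains the result of \cite{bbv17}. Under the above condition on $D$, and unless the problem is trivial, all optimal sets have measure $m$ and finite perimeter.

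When $f$ vanishes on a part of $\O$, the worst source $f+g$ in general changes sign, however small $\delta$ is. We replace the inequality $f\ge\eps$ by an inequality between states,
\be\label{hopfintro}
R_\O f\ge\kappa\,R_\O1 .
\ee
This is false for general domains. In Section \ref{sinout} we prove it, with an explicit $\kappa$, for domains and capacitary measures that are minimal with respect to inward perturbations when volume has a price $\lambda>0$. We also prove an estimate for outward perturbations, which shows that a small price $\lambda$ does not change the solutions of \eqref{pb}. The two estimates are combined in Section \ref{sexis}.

The closest results after \cite{bbv17} concern the unperturbed case $\delta=0$. Linear costs with data of variable sign are considered in \cite{bv17}. For penalized problems, open optimal sets are obtained in \cite{bmv21} when $f\le Ch$, and their boundary is studied in \cite{bmmtv22} when $f$ and $h$ are comparable, using the local boundary Harnack principle of \cite{mtv21}. Inequality \eqref{hopfintro} is a global estimate of a similar kind, which needs no comparison between $f$ and $h$. A different perturbation, by a small semilinear term, is treated in \cite{hmp21} under assumptions that restore monotonicity. We know of no earlier existence result for \eqref{pb} with $p<\infty$ and a general $f\ge0$.

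Section \ref{snon} deals with nonexistence. Theorem \ref{thr} gives the exact range of $\delta$ in which the unconstrained linear problem with positive continuous data is solvable. We then show that existence may fail \emph{for all small} $\delta>0$ if $f$ changes sign, if $\inf f=0$ and $m=|D|$, or if $h$ is only in $L^r$ with $r<d/2$. The borderline exponent $r=d/2$ is left open.

\section{Quasi-open sets, capacitary measures and resolvents}

This section fixes the notation and lists the known facts that we need; see \cite{bubu05,dmg94,dmmo87,gt}. Integrals and norms $\|\cdot\|_t=\|\cdot\|_{L^t}$ are taken over $D$ unless otherwise indicated, and $(u)_{x,\rho}$ is the mean of $u$ on $B_\rho(x)$. By a \emph{datum} we mean a function in $L^t(D)$ for some $t>1$ with $t\ge2d/(d+2)$. Every datum belongs to $H^{-1}(D)$.

\bigskip\noindent{\bf Sobolev spaces.} Functions in $H^1_0(D)$ are extended by zero and identified with their quasi-continuous representatives. Thus $u(x)=\lim_{\rho\to0}(u)_{x,\rho}$ quasi-everywhere (q.e.), that is, outside a set of zero capacity. For a quasi-open set $\O\subset D$, the space $H^1_0(\O)$ consists of the functions in $H^1_0(D)$ that vanish q.e.\ outside $\O$. Inclusions between quasi-open sets are understood q.e.

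Let $\M(D)$ be the class of capacitary measures on $D$, that is, of the Borel measures with values in $[0,+\infty]$ that vanish on sets of zero capacity. For $\mu\in\M(D)$, the space $H^1_\mu=H^1_0(D)\cap L^2(\mu)$ is a Hilbert space with
$$\langle u,v\rangle_\mu=\int\nabla u\cdot\nabla v\,dx+\int uv\,d\mu,\qquad\|u\|_\mu^2=\langle u,u\rangle_\mu .$$
We identify a quasi-open set $\O$ with the measure $\mu_\O$ which is $0$ on the sets contained q.e.\ in $\O$ and $+\infty$ on all the others. If $\omega$ is quasi-open we write $\mu^\omega=\mu+\mu_\omega$. Then $H^1_{\mu^\omega}=H^1_\mu\cap H^1_0(\omega)$, with the scalar product of $H^1_\mu$.

\bigskip\noindent{\bf Resolvents.} For a datum $\phi$, the function $R_\mu\phi\in H^1_\mu$ is defined by $\langle R_\mu\phi,\psi\rangle_\mu=\int\phi\psi\,dx$ for all $\psi\in H^1_\mu$. The operator $R_\mu$ is symmetric, and
$$0\le R_{\mu^\omega}\phi\le R_\mu\phi\le R_D\phi\qquad\text{if }\phi\ge0 .$$
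Moreover
\be\label{linf}
\|R_D\phi\|_\infty\le C(D,r)\|\phi\|_r\qquad\text{if }r>d/2 .
\ee
We call $T_\mu=R_\mu1$ the torsion function and put $\O_\mu=\{T_\mu>0\}$. For a quasi-open set one has $\{T_\O>0\}=\O$. The functions $R_\mu\phi$ with $\phi$ bounded are dense in $H^1_\mu$ and satisfy $|R_\mu\phi|\le\|\phi\|_\infty T_\mu$, so that $H^1_\mu\subset H^1_0(\O_\mu)$.

We shall use the following form of Kato's inequality, in which $\phi$ may change sign.

\begin{lemma}\label{kato}
Let $\phi$ be a datum such that $z=R_\mu\phi\ge0$. Then
$$\int\nabla z\cdot\nabla\psi\,dx\le\int_{\{z>0\}}\phi\psi\,dx\qquad\text{for all }0\le\psi\in H^1_0(D),$$
and $z\le R_\O(\phi\one_{\{z>0\}})$ for every quasi-open set $\O$ with $\O_\mu\subset\O\subset D$.
\end{lemma}

\begin{proof}
Testing with $\psi_n=\min(\psi,nz)\in H^1_\mu$ and dropping two nonnegative terms, we get $\int_{\{\psi<nz\}}\nabla z\cdot\nabla\psi\,dx\le\int\phi\psi_n\,dx$. The first claim follows as $n\to\infty$, because $\nabla z=0$ a.e.\ on $\{z=0\}$. For the second one, take $\psi=(z-R_\O(\phi\one_{\{z>0\}}))^+\in H^1_0(\O)$.
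\end{proof}

\noindent{\bf The $\gamma$-convergence.} A sequence $\mu_n$ $\gamma$-converges to $\mu$ if $R_{\mu_n}\phi\to R_\mu\phi$ weakly in $H^1_0(D)$ for every datum $\phi$. Every sequence in $\M(D)$ has a $\gamma$-convergent subsequence, and every $\mu\in\M(D)$ is a $\gamma$-limit of open subsets of $D$. Since the torsion functions converge a.e.\ along subsequences, $\mu\mapsto|\O_\mu|$ is $\gamma$-lower semicontinuous.

\bigskip\noindent{\bf Superharmonic functions in a ball.} For $B=B_\rho(x)$ and $y\in B$ we have
\be\label{tb}
T_B(y)=\frac{\rho^2-|y-x|^2}{2d}\ge\frac\rho{2d}\dist(y,\partial B).
\ee
If $v\ge0$ is superharmonic in $B$, then
\be\label{ball}
v\ge c_d\,\rho^{-2}(v)_{x,\rho/2}\,T_B\qquad\text{in }B .
\ee
This is the weak Harnack inequality in $B_{\rho/2}(x)$, followed by comparison with a radial harmonic function in the remaining annulus. We also recall Hardy's inequality: $\int_B\zeta^2\dist(\cdot,\partial B)^{-2}dx\le4\int_B|\nabla\zeta|^2dx$ for $\zeta\in H^1_0(B)$.

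\section{Inward and outward minimal domains}\label{sinout}

The two estimates of this section do not involve $j$ or $\delta$. In both, $f\ge0$ is an arbitrary datum.

\subsection{Inward perturbations}

Condition \eqref{inward} below is a version, for a pair of data, of Bucur's notion of shape subsolution \cite{bu12}. We exploit it by a De Giorgi iteration on the sublevel sets of the quotient $R_\mu f/T_\mu$.

\begin{prop}\label{hopf}
Let $0\le h\in L^r(D)$, $h\not\equiv0$, with $d/2<r<\infty$, and put $\beta=2/d-1/r>0$. Let $\lambda>0$ and let $\mu\in\M(D)$ satisfy $|\O_\mu|\le m$ and
\be\label{inward}
\lambda|\O_\mu\setminus\omega|\le\int h\,(R_\mu f-R_{\mu^\omega}f)\,dx\qquad\text{for every quasi-open }\omega\subset\O_\mu .
\ee
Then
$$R_\mu f\ge\kappa\,T_\mu,\qquad\text{where}\quad\kappa=\frac{c(d,r)\,\lambda}{m^\beta\|h\|_r}>0 .$$
\end{prop}

\begin{proof}
Write $u=R_\mu f$, $T=T_\mu$ and, for $k>0$,
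$$\omega_k=\{u>kT\},\qquad A_k=\O_\mu\setminus\omega_k,\qquad\mu_k=\mu^{\omega_k},\qquad\psi_k=T-R_{\mu_k}1\ge0 .$$
The function $(u-kT)^+$ belongs to $H^1_{\mu_k}$ and has the same scalar product as $u-kT$ with every element of this space. Hence $R_{\mu_k}(f-k)=(u-kT)^+\ge u-kT$, that is, $u-R_{\mu_k}f\le k\psi_k$. By \eqref{inward},
\be\label{h1}
\lambda|A_k|\le k\|h\|_r\|\psi_k\|_{r'} .
\ee
Since $R_{\mu_k}1$ is the orthogonal projection of $T$ onto $H^1_{\mu_k}$, we have
\be\label{h2}
\|\psi_k\|_1=\langle T,\psi_k\rangle_\mu=\|\psi_k\|_\mu^2=\min\big\{\|\phi\|_\mu^2\ :\ \phi\in H^1_\mu,\ \phi=T\text{ q.e.\ outside }\omega_k\big\}.
\ee

Let $l>k$ and $z=(lT-u)^+$. This function vanishes outside $A_l$. Using $f\ge0$ and the H\"older and Faber--Krahn inequalities, we find
$$\|z\|_\mu^2=\int(l-f)z\,dx\le l\int z\,dx\le C\,l\,|A_l|^{1/2+1/d}\|z\|_\mu .$$
The function $\zeta=z/(l-k)$ satisfies $\zeta\ge T$ outside $\omega_k$, so $\phi=\min(T,\zeta)$ is admissible in \eqref{h2}. Furthermore $\zeta=\phi+(\zeta-T)^+$ and
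$$\langle\phi,(\zeta-T)^+\rangle_\mu=\langle T,(\zeta-T)^+\rangle_\mu=\int(\zeta-T)^+dx\ge0,$$
whence $\|\phi\|_\mu\le\|\zeta\|_\mu$. It follows that
$$X:=\|\psi_k\|_1=\|\psi_k\|_\mu^2\le C\Big(\frac l{l-k}\Big)^2|A_l|^{1+2/d}.$$
The Gagliardo--Nirenberg inequality with $\theta=\frac{2d}{(d+2)r}\in(0,1)$ gives
$$\|\psi_k\|_{r'}\le C\|\nabla\psi_k\|_2^\theta\|\psi_k\|_1^{1-\theta}\le CX^{1-\theta/2}.$$
Since $(1-\theta/2)(1+2/d)=1+\beta$, we deduce from \eqref{h1} that
$$\lambda|A_k|\le C\,k\,\|h\|_r\Big(\frac l{l-k}\Big)^2|A_l|^{1+\beta}\qquad\text{for all }0<k<l .$$

Now take $k_i=\kappa(1+2^{-i})$ and $y_i=|A_{k_i}|$. Then $y_0\le m$ and
$$y_{i+1}\le C_1\kappa\lambda^{-1}\|h\|_r\,4^i\,y_i^{1+\beta},\qquad C_1=C_1(d,r).$$
If $\kappa$ is defined by $C_1\kappa\lambda^{-1}\|h\|_rm^\beta=4^{-1/\beta}$, induction gives $y_i\le m\,4^{-i/\beta}$. Therefore $|A_\kappa|=0$, as required.
\end{proof}

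\subsection{Outward perturbations}

The next proof starts with a version for two state functions of the harmonic replacement estimate of Alt and Caffarelli \cite{ac81}; see \cite{bmv21,bmmtv22} for the case of comparable data. Part (ii) will play the role that the positivity of the Lagrange multiplier has in \cite{br04,rtv18}.

\begin{prop}\label{out}
Let $\sigma\ge0$ be a datum and $\O\subset D$ a quasi-open set. Suppose that there are $\Lambda,\rho_0>0$ such that
\be\label{outward}
\int\sigma\,(R_{\O\cup B}f-R_\O f)\,dx\le\Lambda|B\setminus\O|
\ee
for all balls $B\Subset D$ of radius at most $\rho_0$. Put $z=\min(R_\O f,R_\O\sigma)$, and let $U$ be the union of all open balls $B\subset D$ with $|B\setminus\O|=0$. Then:
\begin{enumerate}[(i)]
\item $U$ is open, $|U\setminus\O|=0$, and $z=0$ q.e.\ outside $U$;
\item if $|\O|\le m$ and every connected component of $D$ has measure larger than $m$, then $\int_Kz\,dx\le C_K\sqrt\Lambda$ for every compact $K\subset D$, where $C_K$ depends only on $K$, $D$ and $m$.
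\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1. Small balls.} Let $B=B_\rho(x)$ be as in \eqref{outward}. Write $u=R_\O f$, $w=R_\O\sigma$, and let $u',w'$ be the corresponding solutions in $\O\cup B$. Let $\phi$ and $\psi$ be the orthogonal projections of $u'-u$ and $w'-w$ onto $H^1_0(B)$. By Lemma \ref{kato}, $-\Delta\phi=f+\Delta u\ge0$ and $-\Delta\psi=\sigma+\Delta w\ge0$ in $B$. The maximum principle gives $0\le\phi\le u'-u$. Again by Lemma \ref{kato}, $\int\nabla(w'-w)\cdot\nabla\xi\,dx\ge0$ for all $0\le\xi\in H^1_0(\O\cup B)$. As $u'-u$ is orthogonal to $w$, we obtain
\begin{align}
\int\sigma(u'-u)\,dx&=\int\nabla(w'-w)\cdot\nabla(u'-u)\,dx\notag\\
&\ge\int\nabla(w'-w)\cdot\nabla\phi\,dx=\int\nabla\psi\cdot\nabla\phi\,dx.\label{o1}
\end{align}
The functions $u+\phi$ and $w+\psi$ are superharmonic in $B$ and not smaller than $z$. By \eqref{ball}, both are at least $bT_B$, with $b=c_d\rho^{-2}(z)_{x,\rho/2}$. Consider
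$$\zeta=b\,(T_B-T_{B\cap\O})\in H^1_0(B),$$
which is superharmonic in $B$ by Lemma \ref{kato}. On $B\setminus\O$ we have $u=0$, so that $\zeta=bT_B\le\phi$ q.e.\ there, and $(\zeta-\phi)^+\in H^1_0(B\cap\O)$. Both $\zeta$ and $\phi$ are orthogonal to this space, hence $\zeta\le\phi$. In the same way $\zeta\le\psi$. The superharmonicity of $\psi$ and $\zeta$, Hardy's inequality and \eqref{tb} allow us to continue \eqref{o1}:
\be\label{o2}
\Lambda|B\setminus\O|\ge\int\nabla\psi\cdot\nabla\zeta\,dx\ge\int|\nabla\zeta|^2dx\ge\frac{b^2\rho^2}{16d^2}|B\setminus\O| .
\ee

If $x\in D\setminus U$, we may divide by $|B\setminus\O|$ and get
\be\label{o3}
(z)_{x,t}\le C\sqrt\Lambda\,t\qquad\text{for all small }t>0 .
\ee
Here and below $C$ depends only on $d$. Hence $z=0$ q.e.\ outside $U$. Since countably many of the balls defining $U$ cover it, (i) is proved.

If instead $|B\setminus\O|=0$, then \eqref{o2} gives $\zeta=0$. Thus either $z=0$ in $B_{\rho/2}(x)$, or $T_B=T_{B\cap\O}$. In the second case $B\subset\O$ q.e., and $u$ and $w$ are superharmonic in $B$. In both cases $z$ is superharmonic near $x$. Therefore $z$ is superharmonic in $U$.

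\emph{Step 2. Balls of any size.} Let $x\in U$ be such that $\rho(x):=\dist(x,\R^d\setminus U)<\dist(x,\partial D)$, and choose $x_0\in\partial B_{\rho(x)}(x)\setminus U$. For $t<\rho(x)$, the ball $B_t(x_0)$ contains a ball of radius $t/4$ lying in $B_{\rho(x)-t/4}(x)$. By \eqref{ball} and \eqref{tb}, $t\,(z)_{x,\rho(x)/2}\le C\rho(x)(z)_{x_0,t}$. Applying \eqref{o3} at $x_0$, we find
\be\label{o4}
(z)_{x,\rho(x)/2}\le C\sqrt\Lambda\,\rho(x).
\ee
This estimate no longer involves $\rho_0$.

Now let $B_{4\eta}(y)\subset D$. Suppose first that $B_{2\eta}(y)\not\subset U$. Then \eqref{o4} holds at every $x\in B_\eta(y)\cap U$, with $\rho(x)<3\eta$. By Vitali's lemma we can cover $B_\eta(y)\cap U$ by balls $B_{\rho(x_i)/2}(x_i)$, centered in this set, such that the balls $B_{\rho(x_i)/10}(x_i)\subset B_{2\eta}(y)$ are disjoint. Summing over $i$ and using (i), we obtain
\be\label{o5}
(z)_{y,\eta}\le C\sqrt\Lambda\,\eta .
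\ee
If on the contrary $B_{2\eta}(y)\subset U$, then \eqref{ball} gives $(z)_{y,\eta}\le Cz$ in $B_\eta(y)$, and so
\be\label{o6}
(z)_{y,\eta}\le C\,(z)_{y',\eta}\qquad\text{whenever }|y'-y|\le\eta .
\ee

\emph{Step 3. Proof of (ii).} The set $D$ has finitely many components. Treating them separately and enlarging $K$, we may assume that $K$ is connected and $|K|>m$. Since $|U|\le m$, there is a point $y^*\in K\setminus U$. Fix $\eta=\dist(K,\partial D)/5$. Every $y\in K$ can be joined to $y^*$ by a chain of at most $N=N(K,\eta)$ points of $K$, with steps of length at most $\eta$. We use \eqref{o6} along the chain until the first point at which \eqref{o5} applies; this happens at $y^*$ at the latest. Thus $(z)_{y,\eta}\le C^N\sqrt\Lambda\,\eta$, and a finite covering of $K$ gives (ii).
\end{proof}

\section{Optimal domains for nonlinear worst-case functionals}\label{sexis}

Throughout this section $1<p\le\infty$, $p\ge2d/(d+2)$ and $0\le f\in L^p(D)$. The integrand $j:D\times\R\to\R$ is measurable in $x$, with $j(\cdot,0)\in L^1(D)$. For a nondegenerate interval $I$ we put
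$$\ell(x,I)=\inf\Big\{\frac{j(x,s)-j(x,t)}{t-s}\ :\ s,t\in I,\ s<t\Big\}.$$
We assume that there is $h\in L^r(D)$, with $r>d/2$, such that for a.e.\ $x\in D$:
\begin{itemize}
\item[(j1)] $0\le j(x,s)-j(x,t)\le h(x)(t-s)$ for all $s<t$;
\item[(j2)] if $h(x)>0$, then $\ell(x,I)>0$ for every compact interval $I\subset(0,+\infty)$.
\end{itemize}
For instance, one can take $j(x,s)=-h(x)\vartheta(s)$, where $h\ge0$ and $\vartheta$ is Lipschitz and nondecreasing, with a positive continuous derivative on $(0,+\infty)$. The case of \cite{bbv17} is $\vartheta(s)=s$. No convexity or differentiability of $j$ is required. Without loss of generality, $j(x,0)=0$ and $r<\infty$.

\bigskip\noindent{\bf Measures of negative cost.} We define $F(\mu,\cdot)$ and $\F_\delta(\mu)$ for $\mu\in\M(D)$ by using $R_\mu$ in place of $R_\O$. Since $H^1_0(D)$ is compactly embedded in $L^{r'}(D)$, each $F(\cdot,f+g)$ is $\gamma$-continuous. Hence $\F_\delta$ is $\gamma$-lower semicontinuous. By the monotonicity of $j$,
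\be\label{neg}
\F_\delta(\mu)=\sup\big\{F(\mu,f-g)\ :\ g\ge0,\ \|g\|_p\le\delta\big\}.
\ee
Put $\bar u=R_Df$ and $W=\|R_Dh\|_\infty$, which is finite by \eqref{linf}. Then
\be\label{close}
F(\mu,f)\le\F_\delta(\mu)\le F(\mu,f)+W|D|^{1/p'}\delta .
\ee

If $\int h\bar u\,dx=0$, then $F(\cdot,f)=0$ and the empty set solves \eqref{pb} for every $\delta$. We call this case \emph{trivial}, and exclude it in the lemmas below. Then $\{f>0\}$ and $\{h>0\}$ have density points in one and the same component of $D$. Let $\O_0\subset D$ be a connected open neighbourhood of a polygonal path joining two such points, so thin that $|\O_0|\le m$. We have $R_{\O_0}f>0$ in $\O_0$, and (j2) gives
$$F(\O_0,f)=:-2c_0<0 .$$
We shall work in the class
$$\K=\big\{\mu\in\M(D)\ :\ F(\mu,f)\le-c_0\big\}.$$
For $\tau>0$ we consider the weight
$$\sigma_{\mu,\tau}(x)=\ell\Big(x,\big[\tfrac12R_\mu f(x)-\tau,\ \bar u(x)\big]\Big).$$
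It is measurable, since the infimum may be taken over rational $s,t$. It satisfies $0\le\sigma_{\mu,\tau}\le h$ and is nonincreasing in $\tau$. The constants $a$, $M$, $\delta_1$ below depend only on $D,f,j,h,p,m$.

\begin{lemma}\label{good}
There is $a>0$ such that for every $\mu\in\K$ the set
$$E_\mu=\{R_\mu f\ge a\}\cap\{T_\mu\ge a\}\cap\{\sigma_{\mu,a}\ge a\}$$
has measure at least $a$.
\end{lemma}

\begin{proof}
Note that $h\bar u\in L^1(D)$. Fix $n\ge2$ such that $4\|h\|_1/n\le c_0/4$ and $\int_{\{\bar u>n\}}h\bar u\,dx\le c_0/4$. By (j2) and dominated convergence, there is $N\ge1$ such that
$$S=\big\{\ell(\cdot,[1/n,n])<1/N\big\}\cup\big\{R_D((f-N)^+)>1/n\big\}$$
satisfies $\int_Sh\bar u\,dx\le c_0/4$. For $\mu\in\K$ and $u=R_\mu f$ we have $\int hu\,dx\ge c_0$ by (j1). Hence the set $E=\{4/n<u,\ \bar u\le n\}\setminus S$ satisfies $\int_Eh\bar u\,dx\ge c_0/4$. By the absolute continuity of the integral, $|E|\ge a_0>0$, with $a_0$ independent of $\mu$.

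Let $a=\min(a_0,1/(nN))$. On $E$ we have $u\ge a$. We also have $T_\mu\ge a$ there, because $u\le NT_\mu+R_D((f-N)^+)$, and $\sigma_{\mu,a}\ge1/N\ge a$, because $[u/2-a,\bar u]\subset[1/n,n]$. Thus $E\subset E_\mu$.
\end{proof}

\noindent{\bf The worst perturbations.} The \emph{slope} between two functions $u_1,u_2$ is the function $\sigma$ defined by
$$j(x,u_1)-j(x,u_2)=\sigma\,(u_2-u_1),$$
with $\sigma=h$ where $u_1=u_2$. Thus $0\le\sigma\le h$, and $\sigma\ge\sigma_{\mu,\tau}$ wherever both $u_1$ and $u_2$ lie in $[\frac12R_\mu f-\tau,\bar u]$. We first show that only uniformly small perturbations matter.

\begin{lemma}\label{bounded}
There are $M,\delta_1>0$ such that, for $\mu\in\K$ and $0<\delta\le\delta_1$,
$$\F_\delta(\mu)=\sup_{g\in G_\delta}F(\mu,f-g),\qquad G_\delta=\big\{g\ :\ 0\le g\le M\delta,\ \|g\|_p\le\delta\big\}.$$
\end{lemma}

\begin{proof}
For $p=\infty$ this is \eqref{neg}. For $p<\infty$, define $A=2W/a^3$ and $L>0$ by $L^{p-1}=A|D|^{1/p}(1+A|D|)^{p-1}$. Given $g\ge0$ with $\|g\|_p\le\delta$, we truncate it and add a constant:
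$$\hat g=\min(g,L\delta)+Ae,\qquad e=\int(g-L\delta)^+dx\le|D|^{1/p'}\delta .$$
Then $\|\hat g\|_p\le(1+A|D|)\delta$ and $\hat g\le M\delta$, with $M=L+A|D|^{1/p'}$. By convexity,
$$\hat g^p\le\min(g,L\delta)^p+pAe\,\hat g^{p-1}\le g^p-p(L\delta)^{p-1}(g-L\delta)^++pAe\,\hat g^{p-1}.$$
Since $A\int\hat g^{p-1}dx\le A|D|^{1/p}\|\hat g\|_p^{p-1}\le(L\delta)^{p-1}$, integration gives $\|\hat g\|_p\le\|g\|_p$. Hence $\hat g\in G_\delta$.

Let $\sigma$ be the slope between $R_\mu(f-\hat g)$ and $R_\mu(f-g)$. Both functions lie between $R_\mu f-R_D(g+\hat g)$ and $\bar u$. If $\delta_1$ is small, then $\|R_D(g+\hat g)\|_1\le2\delta\|T_D\|_{p'}\le a^2/2$, so that $R_D(g+\hat g)\le a$ outside a set of measure at most $a/2$. Thus $\sigma\ge a$ on a subset of $E_\mu$ of measure at least $a/2$, and
$$\int R_\mu\sigma\,dx=\int\sigma T_\mu\,dx\ge a^3/2,\qquad0\le R_\mu\sigma\le W.$$
We conclude that
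$$F(\mu,f-\hat g)-F(\mu,f-g)=\int(\hat g-g)R_\mu\sigma\,dx\ge Ae\,a^3/2-We=0.\qedhere$$
\end{proof}

The next lemma compares the cost of $\mu$ with the cost of smaller and of larger domains. Its second part is our substitute for monotonicity.

\begin{lemma}\label{comp}
\begin{enumerate}[(i)]
\item For every $\mu\in\M(D)$ and every quasi-open $\omega\subset D$,
\be\label{remove}
\F_\delta(\mu^\omega)\le\F_\delta(\mu)+\int h\,(R_\mu f-R_{\mu^\omega}f)\,dx .
\ee
\item Let $0<\delta\le\delta_1$ and suppose that
\be\label{pos}
\mu\in\K\qquad\text{and}\qquad R_\mu f\ge4M\delta\,T_\mu .
\ee
Let $\O'$ be quasi-open with $\O_\mu\subset\O'\subset D$, and let $\tau>0$ satisfy $\tau\ge M\delta\|R_D\one_{\O'\setminus\O_\mu}\|_\infty$. Then
\be\label{add}
\F_\delta(\O')+\frac12\int\sigma_{\mu,\tau}\,(R_{\O'}f-R_\mu f)\,dx\le\F_\delta(\mu)+MW\delta\,|\O'\setminus\O_\mu| .
\ee
\end{enumerate}
\end{lemma}

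\begin{proof}
(i) The operator $R_\mu-R_{\mu^\omega}$ preserves positivity. Hence, for $g\ge0$ and with the appropriate slope $\sigma$,
$$F(\mu^\omega,f-g)-F(\mu,f-g)=\int\sigma\,(R_\mu-R_{\mu^\omega})(f-g)\,dx\le\int h\,(R_\mu-R_{\mu^\omega})f\,dx,$$
and we apply \eqref{neg}.

(ii) Let $g\in G_\delta$ and $z=R_\mu(f/2-g)$. By \eqref{pos} we have $z\ge M\delta T_\mu$, so $z\ge0$ and $\{z>0\}=\O_\mu$. Lemma \ref{kato} gives
$$z\le R_{\O'}\big((f/2-g)\one_{\O_\mu}\big)\le R_{\O'}(f/2-g)+M\delta R_D\one_{\O'\setminus\O_\mu}.$$
The states $u_1=R_\mu(f-g)$ and $u_2=R_{\O'}(f-g)$ therefore satisfy
$$u_1\ge\tfrac12R_\mu f,\qquad u_2-u_1\ge\tfrac12(R_{\O'}f-R_\mu f)-M\delta R_D\one_{\O'\setminus\O_\mu}.$$
The same lemma gives $R_{\O'}f\ge R_\mu f$. Thus $\O'\in\K$, and both states lie in $[\frac12R_\mu f-\tau,\bar u]$. Their slope lies between $\sigma_{\mu,\tau}$ and $h$, and so
$$F(\mu,f-g)-F(\O',f-g)\ge\frac12\int\sigma_{\mu,\tau}(R_{\O'}f-R_\mu f)\,dx-M\delta\int_{\O'\setminus\O_\mu}R_Dh\,dx .$$
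It remains to bound $F(\mu,f-g)$ by $\F_\delta(\mu)$ and to apply Lemma \ref{bounded} to $\O'$.
\end{proof}

\noindent{\bf Existence of an optimal domain.} We can now prove the main result.

\begin{teo}\label{main}
Let $D\subset\R^d$, $d\ge2$, be a bounded open set and let $m>0$. Let $0\le f\in L^p(D)$, with $1<p\le\infty$ and $p\ge2d/(d+2)$, and let $j$ satisfy {\rm(j1)} and {\rm(j2)} with $h\in L^r(D)$, $r>d/2$. Assume that at least one of the following conditions holds:
\begin{enumerate}[(a)]
\item every connected component of $D$ has measure larger than $m$;
\item $f\ge\eps$ in $D$ for some $\eps>0$.
\end{enumerate}
Then there is $\bar\delta>0$ such that, for every $0<\delta\le\bar\delta$, problem \eqref{pb} has a solution which is an open set.

If (a) holds and $\int hR_Df\,dx>0$, there are moreover $\kappa,C>0$, independent of $\delta\in(0,\bar\delta]$, such that every solution $\O$ satisfies
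$$|\O|=m,\qquad P(\O)\le C,\qquad R_\O f\ge\kappa\,T_\O,$$
where $P$ is the perimeter in $\R^d$.
\end{teo}

\begin{proof}
We may exclude the trivial case.

\emph{Step 1. Choice of the constants.} If (a) holds, fix a compact set $K\subset D$ with $|D\setminus K|\le a/2$. Let $C_K$ be given by Proposition \ref{out}, and choose $\lambda>0$ such that
\be\label{lambda}
\lambda m\le\frac{c_0}2,\qquad2C_K\sqrt\lambda<c_1:=\frac{a^5}{4\|T_D\|_1(1+\|T_D\|_\infty)} .
\ee
Let $\kappa$ be the corresponding constant of Proposition \ref{hopf}. If only (b) holds, put $\lambda=0$ and $\kappa=\eps$. In both cases choose $\bar\delta\in(0,\delta_1]$ such that
$$W|D|^{1/p'}\bar\delta\le c_0/2,\qquad4M\bar\delta\le\kappa,\qquad M\bar\delta\|T_D\|_\infty\le a .$$
In case (a) we also require $MW\bar\delta\le\lambda$. From now on $0<\delta\le\bar\delta$.

\emph{Step 2. A relaxed and penalized problem.} By $\gamma$-compactness and lower semicontinuity, the problem
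\be\label{pen}
\min\big\{\F_\delta(\mu)+\lambda|\O_\mu|\ :\ \mu\in\M(D),\ |\O_\mu|\le m\big\}
\ee
has a solution. Let $\mu$ be any solution. Comparison with $\O_0$ and \eqref{close} give $F(\mu,f)\le\F_\delta(\O_0)+\lambda m\le-c_0$, so that $\mu\in\K$. We claim that
\be\label{hopfmu}
R_\mu f\ge\kappa T_\mu .
\ee
This is clear if $f\ge\eps=\kappa$. In case (a), let $\omega\subset\O_\mu$ be quasi-open. Since $\O_{\mu^\omega}\subset\omega$, minimality gives $\lambda|\O_\mu\setminus\omega|\le\F_\delta(\mu^\omega)-\F_\delta(\mu)$. By \eqref{remove}, condition \eqref{inward} holds, and Proposition \ref{hopf} proves the claim.

Thus every solution $\mu$ of \eqref{pen} satisfies \eqref{pos}. Inequality \eqref{add} with $\O'=\O_\mu$ gives $\F_\delta(\O_\mu)\le\F_\delta(\mu)$, so the quasi-open set $\O=\O_\mu$ solves \eqref{pen} as well. If $\lambda=0$, it solves \eqref{pb}.

\emph{Step 3. In case (a) the constraint is saturated.} Suppose that $|\O|<m$. For every sufficiently small ball $B\Subset D$ the set $\O\cup B$ is admissible in \eqref{pen}, and so $\F_\delta(\O)\le\F_\delta(\O\cup B)+\lambda|B\setminus\O|$. Together with \eqref{add} for $\tau=a$, this gives
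$$\int\sigma_{\O,a}\,(R_{\O\cup B}f-R_\O f)\,dx\le4\lambda|B\setminus\O| .$$
By Proposition \ref{out}(ii) and \eqref{lambda}, the function $z=\min(R_\O f,R_\O\sigma_{\O,a})$ satisfies $\int_Kz\,dx<c_1$.

On the other hand, the set $E=E_\O\cap K$ has measure at least $a/2$. On $E$ we have $R_\O f\ge a$ and $R_\O\sigma_{\O,a}\ge aR_\O\one_E$, hence $z\ge a(1+\|T_D\|_\infty)^{-1}R_\O\one_E$. The Cauchy--Schwarz inequality for the nonnegative symmetric operator $R_\O$ gives
$$\frac{a^4}4\le\Big(\int_ET_\O\,dx\Big)^2\le\|T_D\|_1\int_ER_\O\one_E\,dx .$$
Therefore $\int_Kz\,dx\ge c_1$, a contradiction.

Hence $|\O|=m$, and every set $\O'$ admissible in \eqref{pb} satisfies
$$\F_\delta(\O)\le\F_\delta(\O')-\lambda\,(m-|\O'|).$$
This shows that $\O$ solves \eqref{pb}, and that all solutions of \eqref{pb} have measure $m$.

In both cases, then, \eqref{pb} has solutions, and each of them solves \eqref{pen}. In particular each of them satisfies \eqref{hopfmu} and \eqref{pos}.

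\emph{Step 4. The perimeter.} Here we follow the truncation argument of \cite{bu12}. Let $\O'\subset D$ be quasi-open, $u'=R_{\O'}f$, $t>0$ and $\omega_t=\{u'>t\}$. Then $R_{\omega_t}f=(u'-t)^+$, and testing the equation with $\min(u',t)$ gives $\|\nabla\min(u',t)\|_2^2\le t\|f\|_1$. By \eqref{remove} and the Cauchy--Schwarz inequality,
\be\label{level}
\F_\delta(\omega_t)\le\F_\delta(\O')+t\|h\|_1,\qquad\|\nabla\min(u',t)\|_1^2\le t\|f\|_1\,|\O'\setminus\omega_t| .
\ee
In case (a), take for $\O'$ a solution $\O$ of \eqref{pb}. Minimality in \eqref{pen} gives $\lambda|\O\setminus\omega_t|\le t\|h\|_1$. By \eqref{hopfmu}, $\min(u',t)/t\to\one_\O$ in $L^1(\R^d)$ as $t\to0$. The lower semicontinuity of the total variation yields $P(\O)^2\le\|f\|_1\|h\|_1/\lambda$.

\emph{Step 5. An open solution.} In either case let $\O$ solve \eqref{pb}, and let $\O'=\O\cup B$ for a ball $B\Subset D$. For $t\le a$ we have $\min(u',t)=t$ on $E_\O$. The Sobolev inequality in $W^{1,1}(\R^d)$ and \eqref{level} then give $|\O'\setminus\omega_t|\ge c_2t$, with $c_2>0$ independent of $B$ and $t$. If $0<|B\setminus\O|\le c_2a$, we choose $t=|B\setminus\O|/c_2$. Then $|\omega_t|\le|\O|\le m$, and so
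$$\F_\delta(\O)\le\F_\delta(\O\cup B)+c_2^{-1}\|h\|_1|B\setminus\O| .$$
This inequality also holds when $|B\setminus\O|=0$, since then $\O\cup B$ is admissible.

Fix $\tau>0$. By \eqref{linf}, inequality \eqref{add} applies to $\O\cup B$ for all sufficiently small balls. We conclude that \eqref{outward} holds with $\sigma=\sigma_{\O,\tau}$ and some $\Lambda,\rho_0$. Let $U$ be the open set of Proposition \ref{out}, which depends only on $\O$. Since $R_\O f\ge\kappa T_\O>0$ q.e.\ in $\O$, part (i) of that proposition gives
$$R_\O\sigma_{\O,\tau}\in H^1_0(\O\cap U)\qquad\text{for every }\tau>0 .$$
The functions $h_n=\min(h,n\sigma_{\O,1/n})$ increase to $h$ a.e.\ in $\O$, by (j2), and $0\le R_\O h_n\le nR_\O\sigma_{\O,1/n}$. Passing to the limit we get $R_\O h\in H^1_0(\O\cap U)$, that is, $R_\O h=R_{\O\cap U}h$. By \eqref{remove} and the symmetry of the resolvents,
$$\F_\delta(\O\cap U)\le\F_\delta(\O)+\int f\,(R_\O h-R_{\O\cap U}h)\,dx=\F_\delta(\O).$$
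So $\O\cap U$ solves \eqref{pb}, and hence satisfies \eqref{pos}. Since $|U\setminus\O|=0$, we have $|U|\le m$, and \eqref{add} gives $\F_\delta(U)\le\F_\delta(\O\cap U)$. The open set $U$ is therefore optimal.
\end{proof}

\begin{oss}
If $D$ is connected and of class $C^2$, an open solution exists, for small $\delta$, for every $f\ge0$ and every $m>0$. Only the nontrivial case with $m\ge|D|$ remains to be checked. Hopf's lemma gives $R_Df\ge cT_D$ with $c>0$. For small $\delta$ and $g\in G_\delta$ we thus have $R_D(f-g)\ge0$, and so $R_\O(f-g)\le R_D(f-g)$ for every $\O\subset D$, by the maximum principle. By Lemma \ref{bounded}, $D$ is optimal. Example \ref{excone} shows that the conclusion fails for general convex boxes.
\end{oss}

\section{Examples of nonexistence}\label{snon}

In this section $j(x,s)=-h(x)s$, where $h$ is a positive continuous datum. We take $p<\infty$ as in Section \ref{sexis}, put $q=p'$, and allow $f\in L^p(D)$ to change sign. As in \cite[Lemma 4.1]{bbv17}, the symmetry of $R_\O$ gives
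$$\F_\delta(\O)=\Phi(R_\O h),\qquad\Phi(w)=-\int fw\,dx+\delta\|w\|_q .$$

\bigskip\noindent{\bf The convex relaxation.} Following Chipot and Dal Maso \cite{cdm92}, we consider the bounded closed convex set
$$\C=\big\{w\in H^1_0(D)\ :\ w\ge0,\ \nu_w:=h+\Delta w\ge0\big\}.$$
Recall that a nonnegative element of $H^{-1}(D)$ is a capacitary measure, which acts on $H^1_0(D)$ by integration. By Lemma \ref{kato}, $\C$ contains all the functions $R_\O h$. Conversely, every $w\in\C$ equals $R_\mu h$, where $\mu=w^{-1}\one_{\{w>0\}}\nu_w+\mu_{\{w>0\}}$. Hence $w$ is a limit of functions $R_{\O_n}h$ with $\O_n\subset D$ open. The convergence is strong in $L^q$, because all these functions lie between $0$ and $R_Dh$. Therefore
\be\label{relax}
\inf_{\O\subset D}\F_\delta(\O)=\min_\C\Phi .
\ee
If a minimizer of $\Phi$ on $\C$ vanishes outside a ball $B\subset D$ with $|B|\le m$, we can approximate it by open subsets of $B$. In that case the infimum in \eqref{pb} also equals $\min_\C\Phi$.

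If $\delta<\|f^+\|_p$, there is $0\le\phi\in C^\infty_c(D)$ with $\Phi(\phi)<0$. A small multiple of $\phi$ lies in $\C$, so $0$ is not a minimizer.

The use of an obstacle problem in the next lemma comes from \cite[Section 5]{bv17}.

\begin{lemma}\label{dual}
Let $w\ne0$ minimize $\Phi$ on $\C$ and put $\tilde f=f-\delta(w/\|w\|_q)^{q-1}$. Let $v$ minimize $\int(\frac12|\nabla v|^2-\tilde fv)\,dx$ among the nonnegative functions in $H^1_0(D)$, and put $\eta=-\Delta v-\tilde f\ge0$. Then $\int w\,d\eta=0$.

If moreover $w=R_\O h$ for a quasi-open set $\O$, then $-\Delta w=h$ and $-\Delta v=\tilde f$ in every open set $V\subset D$ in which $f$ is continuous and positive.
\end{lemma}

\begin{proof}
The derivative of $\Phi$ at $w$ is $-\tilde f$, so $w$ maximizes $y\mapsto\int\tilde fy\,dx$ on $\C$. For $y\in\C$,
\be\label{gap}
\int\tilde fy\,dx=\int hv\,dx-\int v\,d\nu_y-\int y\,d\eta .
\ee
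The complementarity condition $\int v\,d\eta=0$ shows that the last two integrals vanish for $y=R_{\{v>0\}}h$. As they are always nonnegative, they vanish for $y=w$ too.

If $w=R_\O h$, then also $\int w\,d\nu_w=0$. Thus $\nu_w$ is concentrated on $\{w=0\}\cap\{v=0\}$. Since $\Delta w$ is locally bounded below, $w$ has an upper semicontinuous representative, given at each point by the limit of its means. If $x\in V$ and $w(x)=0$, then $\tilde f\ge c>0$ in some ball $B$ around $x$, and hence $v\ge cT_B>0$ q.e.\ in $B$. It follows that $\nu_w(V)=0$. Then $-\Delta w=h>0$ in $V$, so $w>0$ in $V$, and $\eta(V)=0$.
\end{proof}

\begin{teo}\label{thr}
Let $m\ge|D|$ and let $f$ and $h$ be continuous and positive in $D$. Put $\bar w=R_Dh$ and
$$\delta_*=\|\bar w\|_q^{q-1}\,\inf_D\frac{R_Df}{R_D(\bar w^{q-1})} .$$
For $\delta>0$, problem \eqref{pb} has a solution if and only if $\delta\le\delta_*$ or $\delta\ge\|f\|_p$. In the first case $D$ is optimal, and in the second case the empty set is optimal. Moreover $\delta_*<\|f\|_p$, unless $f$ is a multiple of $\bar w^{q-1}$.
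\end{teo}

\begin{proof}
Put $\tilde f=f-\delta(\bar w/\|\bar w\|_q)^{q-1}$. The condition $\delta\le\delta_*$ means that $v=R_D\tilde f\ge0$. In this case H\"older's inequality and \eqref{gap}, with $\eta=0$, give
$$\Phi(y)\ge-\int\tilde fy\,dx\ge-\int hv\,dx=\Phi(\bar w)\qquad\text{for all }y\in\C,$$
so $D$ is optimal. Taking $y=0$ and $\delta=\delta_*$ we get $\delta_*\|\bar w\|_q\le\int f\bar w\,dx$, which implies the last assertion. If $\delta\ge\|f\|_p$, then $\Phi\ge0$ and the empty set is optimal.

Finally, let $\delta<\|f\|_p$ and let $\O$ be optimal. By \eqref{relax}, $w=R_\O h$ minimizes $\Phi$ on $\C$, and $w\ne0$. Lemma \ref{dual} with $V=D$ gives $w=\bar w$ and $R_D\tilde f\ge0$, that is, $\delta\le\delta_*$.
\end{proof}

\noindent{\bf The assumptions of Theorem \ref{main}.} We now test the hypotheses on $\delta$, $D$, $r$ and $f$ in turn.

\begin{exa}[The size of $\delta$]
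Let $f=h=1$ and $m\ge|D|$, so that (b) holds. By Theorem \ref{thr}, in every box there is an interval of values of $\delta$ without optimal domains. If $D$ is the unit ball and $p=2$, then
$$\frac{R_DT_D}{T_D}=\frac1{2d}-\frac{1+|x|^2}{4(d+2)},\qquad\|T_D\|_2^2=\frac{2|D|}{d^2(d+2)(d+4)},$$
and existence fails exactly when
$$\frac{32(d+2)}{(d+4)^3}<\frac{\delta^2}{|D|}<1 .$$

Smallness is also needed under (a). Let $D$ and $m$ be arbitrary, $h=1$, and let $B\Subset D$ be a ball with $|B|\le m$. Mollifying the torsion function of a smaller ball, we obtain $w_0\in\C\cap C^\infty_c(B)$ such that $-\Delta w_0=1$ and $w_0\ge c>0$ in some ball $B'$. Take $0\le v\in C^\infty_c(B')$, $v\ne0$, so small that $f=w_0^{q-1}-\Delta v\ge0$, and let $\delta=\|w_0\|_q^{q-1}$. For $w\in\C$,
$$\Phi(w)=\Big(\delta\|w\|_q-\int w_0^{q-1}w\,dx\Big)+\int v\,d\nu_w-\int v\,dx .$$
The bracket is nonnegative and vanishes only at multiples of $w_0$. Among these, the second term vanishes only at $w_0$. Hence $w_0$ is the only minimizer, and a solution of \eqref{pb} would satisfy $R_\O1=w_0$. This would force $\Delta w_0=-1$ on the closure of $\{w_0>0\}$. That is impossible at a boundary point of this set, where $w_0$ has a minimum.
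\end{exa}

\begin{exa}[The box and the exponent $d/2$]\label{excone}
For an integer $N\ge0$ and a real number $b\ge0$, let $\alpha=((N+1)(N+2))^{-1/2}$ and
$$D=\{(x_1,x')\ :\ |x'|<\alpha x_1,\ x_1<1\},\qquad m=|D|,\qquad f=x_1^N,\qquad h=x_1^{-b},$$
where $b$ is such that $h$ is a datum. The function $\Psi=x_1^N(\alpha^2x_1^2-|x'|^2)$ is nonnegative in $D$ and satisfies $-\Delta\Psi\ge(2d-3)x_1^N\ge f$. Hence $R_Df\le x_1^{N+2}$. For small $t$, the set $D$ contains the ball of center $te_1$ and radius $\alpha t/2$. Comparison with the torsion functions of this ball and of the concentric ball of half the radius gives first $\bar w\ge ct^{2-b}$ in the smaller ball, and then $R_D(\bar w^{q-1})(te_1)\ge ct^{2+(2-b)(q-1)}$. Thus
$$\delta_*=0\qquad\text{whenever}\qquad N>(2-b)(q-1).$$
By Theorem \ref{thr}, in each of the following cases \eqref{pb} has no solution for any $0<\delta<\|f\|_p$.
\begin{itemize}
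\item $b=0$ and $N>2(q-1)$. Here $h=1$, $f$ is smooth and positive in $D$, and $D$ is convex. So the strict inequality in (a) is needed. If we add to $D$ a disjoint ball on which $f=0$ and $h=1$, keeping $m$ fixed, there is still no solution, since discarding the part of $\O$ in that ball does not increase $\F_\delta$. So (a) cannot be weakened to $m<|D|$.
\item $N=0$ and $2<b<d/r$, where $d\ge3$ and $2d/(d+2)\le r<d/2$. Here $f=1$ and $h\in L^r(D)$. So Theorem \ref{main} is false for every $r<d/2$.
\end{itemize}
\end{exa}

\begin{exa}[The sign of $f$]
Let $D$ and $m$ be arbitrary and $h=1$. We construct a smooth function $f$, with $f^+\ne0$, such that \eqref{pb} has no solution for any $0<\delta<\|f^+\|_p$.

Take a ball $B\Subset D$ with $|B|\le m$, and disjoint balls $B_{2\rho_n}(x_n)\subset B$ with $\rho_n\le1/2$, $n\ge1$. Let $0\le\phi\in C^\infty_c(B_2(0))$ satisfy $-\Delta\phi=1$ in $B_1(0)$. Let $\chi\in C^\infty(\R^d)$ vanish on $\overline B$ and be positive elsewhere. Put
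$$v_0(x)=\sum_n\rho_n^{n+2}\phi\Big(\frac{x-x_n}{\rho_n}\Big),\qquad f=-\Delta v_0-\chi\in C^\infty(\R^d).$$
Then $f=\rho_n^n$ in $V_n=B_{\rho_n}(x_n)$.

Let $w$ be any minimizer of $\Phi$ on $\C$. It is not zero, and we use the notation of Lemma \ref{dual}. The solution $v$ of the obstacle problem is the least nonnegative supersolution of $-\Delta v=\tilde f$, so $0\le v\le v_0$. In $D\setminus\overline B$ we thus have $\eta=-\tilde f\ge\chi>0$, and hence $w=0$. Therefore the infimum in \eqref{pb} equals $\min_\C\Phi$.

If $\O$ were a solution, we could then take $w=R_\O1$. Lemma \ref{dual} would give $w\ge T_{V_n}$ and $-\Delta v=\tilde f$ in $V_n$. Fix $0\le\xi\in C^\infty_c(B_1(0))$, $\xi\ne0$, and test with $\xi_n(x)=\xi((x-x_n)/\rho_n)$:
$$c\,\rho_n^{2(q-1)+d}\le\delta\|w\|_q^{1-q}\int w^{q-1}\xi_n\,dx=\int\big(f\xi_n+v\Delta\xi_n\big)\,dx\le C\rho_n^{n+d}.$$
The constants $c,C>0$ do not depend on $n$, so this is impossible for large $n$.
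\end{exa}

\end{document}
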